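# Multi-Dimensional Optimal Auctions and Pareto Tails - The Scope of Myerson's Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which multi-dimensional priors have a single virtual valuation that yields the optimal mechanism for every downward closed feasible set and every vector of costs. We assume regular marginals and a support that is full dimensional at the monopoly prices. Such a virtual valuation exists if and only if the prior has a multivariate generalized Pareto tail above those prices and satisfies a one-bidder inequality. Every such tail occurs. For these priors a weighted VCG auction with reserves is optimal for any number of independent bidders. Assuming only regular marginals, we characterize when separate auctions are optimal for two or more i.i.d. additive bidders. For a fixed set of objects and many i.i.d. bidders with regularly varying valuations of index above one, we show that VCG is asymptotically optimal.

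JEL Classification: C61, D44, D82

Keywords: Auctions, Virtual Valuations, Networks, Generalized Pareto Distributions

## 1 Introduction

Myerson's (1981) solution of the optimal auction problem is used far beyond the sale of one object. The reason is that a bidder's virtual valuation is computed once, from her prior alone. One can change her rivals, the seller's costs or the feasible set, and the same function gives the optimal auction. Call a prior with this property *solvable*. Which multi-dimensional priors are solvable?

Malakhov and Vohra (2004) supply a way to think about the question. They read payments as shortest path lengths in a network with one node per type. In one dimension the paths are known before the allocation is chosen, and averaging their lengths produces the virtual valuation. In higher dimensions the paths move with the allocation. They pin the paths down for bidders who cannot overstate a private capacity, and for Wilson's (1993) monopolist with quadratic cost. Later work obtains virtual valuations from flows quite generally (Cai, Devanur and Weinberg (2016), Kolesnikov et al. (2022)). These are dual solutions, however, and must be found anew for each environment.

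We answer the question for priors whose marginals are regular and whose support contains a small box just above the vector $r$ of monopoly prices. No joint density is assumed. Such a prior is solvable only if the values above $r$ have a multivariate generalized Pareto distribution with a common shape parameter (Theorem 4). These distributions are the limits of joint exceedances in extreme value theory, and they form an infinite dimensional family.

Every one of these tails occurs. A prior with a Pareto tail is solvable exactly when it also satisfies a one-bidder inequality. The inequality cannot be dropped, but it holds if values below $r$ are reset to zero, and it holds for an explicit class that includes priors with densities (Theorems 1 and 2). When all bidders have solvable priors of this kind, a weighted Vickrey-Clarke-Groves (VCG) auction with reserves is optimal among all Bayesian mechanisms, for any downward closed feasible set (Theorem 3). This covers matching markets, multi-unit auctions and combinatorial auctions. We know of no earlier full dimensional prior for which the optimal auction was available in this generality.

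The same conditions decide questions about a fixed market. With $n\ge2$ i.i.d. additive bidders and regular marginals, separate auctions are optimal if and only if the one-bidder inequality holds (Theorem 5). So the answer does not depend on $n$, and a positive answer forces a generalized Pareto copula. Suppose instead that each good also has a local bidder with a regular, unbounded value. Then no dominant strategy auction is optimal unless separate auctions are (Theorem 6). Finally, competition makes the Pareto case typical of heavy tails. For a fixed set of objects and i.i.d. regularly varying valuations of index above one, VCG is asymptotically optimal, whatever the dependence between bundles (Theorem 8).

Several ingredients are borrowed. Integration along paths is due to Wilson (1993) and Armstrong (1996). Haghpanah and Hartline (2014) let the paths depend on the prior, and seek a virtual valuation that serves for a one-parameter family of costs. They observe that one of its components must then be a marginal virtual valuation. We use that observation, and our definitions adapt theirs. Carroll (2017) constructs joint distributions for which separate prices are optimal for one buyer. Lemma 2 is in the spirit of Roberts (1979).

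With several bidders, Armstrong (2000) and Yao (2017) solve models with two-point values. Yin (2026) constructs the optimal auction for additive bidders with independent uniform values, from a variational problem that depends on the number of bidders. That separate auctions are not optimal for independent continuous values is shown by Jehiel, Meyer-ter-Vehn and Moldovanu (2007) and Kolesnikov et al. (2022). Mikami (2026) characterizes their optimality for a class of independent values with finite support. Theorem 5 allows arbitrary dependence. Dominant strategies cost nothing with one good (Manelli and Vincent (2010)), but Yao and Yin show that they can with several. Zuo (2017) proves a counterpart of Theorem 6 for three or more bidders with i.i.d. values on a finite support containing zero.

Section 2 describes the model and an example. Section 3 studies one bidder, and Section 4 identifies the solvable priors. Additive bidders, dominant strategies and large markets are treated in Sections 5, 6 and 7. Section 8 lists what remains open.

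## 2 Setup and an Example

We work with direct mechanisms and risk neutral agents.

1. There are $d\ge2$ goods. A bidder of type $t\in\mathbf R^d_+$ values an allocation $a\in[0,1]^d$ at $t\cdot a$. A good may be a bundle or a quantity, so this covers arbitrary valuations over finitely many outcomes.
2. Types are independent across bidders. A prior $F$ has finite mean and support $T$. If a bidder values only some goods, we drop her other coordinates.
3. The set $\mathcal F$ of feasible profiles $(a_1,\dots,a_n)$ is compact, convex and downward closed.
4. The seller has unit costs $c\in\mathbf R^d_+$, which are zero unless mentioned.

Write $|t|=\sum_kt_k$, $\mathbf 1=(1,\dots,1)$ and $E[X;B]=E[X1_B]$. The operations $t\vee r$ and $t^+$ act on each coordinate.

A *schedule* is a measurable pair $A:T\to[0,1]^d$, $P:T\to\mathbf R$ such that $U(t)=t\cdot A(t)-P(t)$ satisfies

$$U(t)\ge U(t')+(t-t')\cdot A(t'),\qquad U(t)\ge0\qquad\forall t,t'\in T.\tag{1}$$

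In network terms, $P(t)-P(t')$ is at most the length $t\cdot(A(t)-A(t'))$ of the edge from $t'$ to $t$. In particular no cycle on two nodes has negative length:

$$(t-t')\cdot(A(t)-A(t'))\ge0.\tag{2}$$

An auction is *Bayesian* if each bidder's expected allocation and payment form a schedule. It is a *dominant strategy* auction if they form a schedule for every fixed profile of the other types. Note that this includes individual rationality at each such profile. *Optimal* always means optimal among Bayesian auctions.

An integrable $\psi:T\to\mathbf R^d_+$ is a *bound* if

$$E[P]\le E[\psi\cdot A]\quad\text{for every schedule.}$$

The prior is *solvable* if there is one bound $\psi$ with the following property. For every compact, convex, downward closed $X\subseteq[0,1]^d$ and every $c\in\mathbf R^d_+$, some schedule with allocations in $X$ has

$$E[P-c\cdot A]=E\max_{a\in X}(\psi(t)-c)\cdot a.$$

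Such a schedule is optimal, and $A(t)$ attains the maximum for almost every $t$.

### 2.1 Marginals and Tails

Let $\bar F_k(x)=\Pr(t_k>x)$, and let $\omega_k\le\infty$ be the top of the support of $t_k$. We call $F$ *regular* if for each $k$ there is $r_k\in(0,\omega_k)$ such that:

- $r_k$ maximizes $x\Pr(t_k\ge x)$;
- on $[r_k,\infty)$ the law of $t_k$ has a density $f_k$, continuous and positive on $[r_k,\omega_k)$;
- $\varphi_k(x)=x-\bar F_k(x)/f_k(x)$ is strictly increasing on $[r_k,\omega_k)$, with $\varphi_k(r_k)=0$.

Set $\varphi_k=0$ below $r_k$, and $h_k(x)=x-\varphi_k(x)$. The vectors $\varphi(t)$ and $h(t)$ both lie between $0$ and $t$. Since $E[\varphi_k\mid t_k>x]=x$ for $x\in[r_k,\omega_k)$, the function $\varphi_k$ maps $[r_k,\omega_k)$ onto $[0,\omega_k)$. We call $F$ *full dimensional* if $T$ contains $\prod_k(r_k,r_k+\varepsilon)$ for some $\varepsilon>0$.

To say that $\varphi$ is a bound is to say that

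$$E[h\cdot A]\le E[U]\quad\text{for every schedule.}\tag{3}$$

This is the one-bidder inequality of the introduction.

It is convenient to measure values by their quantiles. Put

$$Z_k=\log\frac{\bar F_k(r_k)}{\bar F_k(t_k\vee r_k)},$$

and define $\theta_k:[0,\infty)\to[r_k,\omega_k)$ by $t_k\vee r_k=\theta_k(Z_k)$. Then $\theta_k'=h_k\circ\theta_k$. We say that $F$ has a *homogeneous tail* if, for all nonempty sets $S$ of goods, all $y\in\mathbf R^S_+$ and all $s\ge0$,

$$\Pr(Z_k>y_k+s\ \ \forall k\in S)=e^{-s}\Pr(Z_k>y_k\ \ \forall k\in S).\tag{4}$$

In words, halving all the upper quantiles halves the probability of being in them jointly. This is the property of a generalized Pareto copula (Falk, Padoan and Wisheckel (2019)).

Write $Z^s=(Z-s\mathbf 1)^+$. The sets in (4) are closed under intersection and generate the Borel sets of $\mathbf R^d_+\setminus\{0\}$, and finitely many of them cover it. So (4) is equivalent to

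$$E\,g(Z^s)=e^{-s}E\,g(Z)\quad\text{for all measurable }g\ge0\text{ with }g(0)=0.\tag{5}$$

We say that $F$ has a *Pareto tail* if its tail is homogeneous and, for one $\gamma<1$,

$$\varphi(t)=(1-\gamma)(t-r)^+,\quad\text{equivalently}\quad\theta_k(z)=r_k+r_k\frac{e^{\gamma z}-1}{\gamma}\quad\forall k.\tag{6}$$

For $\gamma=0$ read $r_k(1+z)$. Together (4) and (6) are the threshold stability of the multivariate generalized Pareto distributions with shape $\gamma$ and scale $r$ (Rootzén and Tajvidi (2006)).

### 2.2 An Example

There are $m$ objects. A bidder values the bundle $S$ at $b(S)+|S|\eta$. Here $\eta$ is exponential with mean one, and $b$ is an independent random set function with $0\le b(S)\le|S|$. The law of $b$ is arbitrary. It may have a density in all $2^m-1$ dimensions, and it may mix complements with substitutes.

Suppose the seller observed $b$. Then types would lie on a path indexed by $\eta$, and the virtual valuation of $S$ would be its value minus $|S|$. This can be computed without knowing $b$. The resulting auction is VCG with the seller valuing each object at one, and it remains truthful when $b$ is private. So it is optimal, for any number of bidders. The next two sections make this precise and determine how far it extends.

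## 3 The One Bidder Case

In this section $F$ is regular. We have $p\Pr(t_k\ge p)\le E[\varphi_k;t_k\ge p]$ for all $p\ge0$, with equality for $p\ge r_k$. Let $u$ be a convex, nondecreasing, Lipschitz function on $\mathbf R_+$ with right derivative $u'$. Writing $u-u(0)$ as a mixture of the functions $(x-p)^+$ gives Myerson's inequality

$$E[h_k(t_k)u'(t_k)]\le E\,u(t_k)-u(0),\tag{7}$$

with equality if $u$ vanishes on $[0,r_k]$. We will need a version that tolerates a few sales of other goods.

**Lemma 1** *Let $(A,P)$ be a schedule, and let $B$ be the set of types with $A_l=0$ for all $l\ne k$. Then $E[P]\le E[\varphi_kA_k]+2E[|t|;t\notin B]$.*

**Proof.** Let $u(x)=\max\{0,\sup_{t\in B}(xA_k(t)-P(t))\}$. By (1), each $t\in B$ has $u(t_k)=U(t)$ and $A_k(t)\le u'(t_k)$. So (7) gives

$$E[P;B]=E[\varphi_kA_k+h_kA_k-u;B]\le E[\varphi_kA_k]+E[u(t_k)-u(0);t\notin B].$$

Finally, $u(t_k)-u(0)\le|t|$ and $P(t)\le|t|$. ■

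We now find what (3) says about the joint distribution. Let $F^\circ$ be the prior obtained from $F$ by resetting $t_k$ to zero whenever $t_k\le r_k$. It is regular, with the same $r$, $\varphi$ and $Z$.

**Theorem 1** *Let $F$ be regular.*

*(a) If $\varphi$ is a bound for $F$, then $F$ has a homogeneous tail.*

*(b) $\varphi$ is a bound for $F^\circ$ if and only if $F$ has a homogeneous tail.*

**Proof.** (a) For a Lipschitz $C^1$ function $u$ let $L(u)=E[h\cdot\nabla u-u]$. If $u$ is nonnegative, nondecreasing and convex, then a positive multiple of $(\nabla u,\,t\cdot\nabla u-u)$ is a schedule. Hence $L(u)\le0$ by (3).

Call $\rho_k$ a *step* if it is $C^1$, equal to $0$ to the left of a compact interval $I_k\subset(r_k,\omega_k)$, and equal to $1$ to its right. We claim that $L(u)=0$ for every product of steps $u(t)=\prod_{k\in S}\rho_k(t_k)$. By approximation in $C^1$ we may take the steps to be $C^2$.

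For each $k\in S$ choose a convex, nondecreasing, Lipschitz $C^2$ function $w_k$ that vanishes on $[0,r_k]$ and has $w_k,w_k',w_k''\ge1$ on $I_k$. Put $w=M\sum_{k\in S}w_k(t_k)$. The equality case of (7) gives $L(w)=0$.

Now $u$ and its first two derivatives are bounded. Wherever $u\ne0$ we have $w\ge M$. Both $\partial_ku$ and row $k$ of the Hessian of $u$ vanish unless $k\in S$ and $t_k\in I_k$. So for large $M$ the functions $w\pm u$ are nonnegative and nondecreasing, and their Hessians are diagonally dominant with nonnegative diagonal. They are therefore convex. Thus $L(w\pm u)\le0$, and the claim follows.

Let $g(z)=\prod_{k\in S}\sigma_k(z_k)$, where $\sigma_k$ is $C^1$ and passes from $0$ to $1$ on a compact interval in $(0,\infty)$. For each $s\ge0$, the function $g(Z-s\mathbf 1)$ is a product of steps in $t$. Since $\theta_k'=h_k\circ\theta_k$, the claim says that

$$E\sum_k\partial_kg(Z-s\mathbf 1)=E\,g(Z-s\mathbf 1).$$

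The left side is minus the derivative in $s$ of the right side. So $E\,g(Z-s\mathbf 1)=e^{-s}E\,g(Z)$. Letting $\sigma_k$ increase to the indicator of $(y_k,\infty)$ yields (4).

(b) Necessity is (a) applied to $F^\circ$. For sufficiency, write the types of $F^\circ$ as $\tau(Z)$, where $\tau_k(z)=\theta_k(z_k)1_{\{z_k>0\}}$. Put

$$\Delta_k(z)=[\theta_k(z_k+s)-\theta_k(z_k)]\,1_{\{z_k>0\}},$$

so that $\tau(Z)-\tau(Z^s)\ge\Delta(Z^s)$. We use only the edges from $\tau(Z^s)$ to $\tau(Z)$. On the event $Z^s\ne0$, the point $\tau(Z^s)$ is almost surely in the support of $F^\circ$, by (5). Then (1) gives

$$U(\tau(Z))\ge U(\tau(Z^s))+\Delta(Z^s)\cdot A(\tau(Z^s)).$$

Take expectations over this event, and use (5) and $U\ge0$:

$$E[U;Z\ne0]\ge e^{-s}\big(E[U;Z\ne0]+E[\Delta(Z)\cdot A]\big).$$

Hence $E[\Delta(Z)\cdot A]\le(e^s-1)E[U]$. As $s\downarrow0$, $\Delta(Z)/s$ tends to $h(\tau(Z))$, and Fatou's lemma gives (3). ■

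The converse of (a) is false. Give probability $1/3$ to each of $(1+\eta,0)$, $(0,1+\eta)$ and $(\frac12,\frac12)$, with $\eta$ exponential of mean one. This prior is regular with $r=(1,1)$, and it has a Pareto tail. Selling the bundle at price one earns $1$, while $E[\varphi\cdot A]=2/3$. The failure survives mixing in a little of a full dimensional prior with a Pareto tail and the same $\varphi$. So values below $r$ do matter.

They need not be zero, however. The next class is modeled on the representation of generalized Pareto vectors in Rootzén, Segers and Wadsworth (2018).

**Theorem 2** *Let $Y$ be any random vector in $(-\infty,0]^d$, and let $\eta$ be an independent exponential variable with mean one. Let $\theta_k\ge0$ be a $C^1$ function with $\theta_k'>0$ on an interval containing $[0,\infty)$ and the support of $Y_k$. Suppose $\theta_k-\theta_k'$ is nonpositive below $0$, zero at $0$, and strictly increasing above $0$. If $t_k=\theta_k(Y_k+\eta)$ has finite mean for each $k$, then the law of $t$ is regular with $r=\theta(0)$, and $\varphi$ is a bound.*

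**Proof.** We have $\Pr(t_k\ge\theta_k(z))\le e^{-z}Ee^{Y_k}$, with equality for $z\ge0$. Also $\theta_k(z)e^{-z}$ is largest at $z=0$. So the law is regular, and $h_k(\theta_k(z))=\theta_k'(z)$ for $z\ge0$. For $z<0$ we have $h_k(\theta_k(z))=\theta_k(z)\le\theta_k'(z)$.

For almost every $Y$, the path $\tau(x)=\theta(Y+x\mathbf 1)$, $x\ge0$, lies in $T$. By (1), $U\circ\tau$ is locally Lipschitz with derivative $\tau'\cdot A(\tau)\ge0$ almost everywhere. Therefore

$$E[U\mid Y]=U(\tau(0))+\int_0^\infty e^{-x}\,\tau'(x)\cdot A(\tau(x))\,dx\ \ge\ E[h\cdot A\mid Y].\qquad■$$

If $\theta_k$ is given by (6) for $z\ge0$, the tail is Pareto. The example of Section 2.2 has $\gamma=0$ and $r_S=|S|$. Negative $\gamma$ gives bounded values, and positive $\gamma$ gives power tails.

## 4 The Solvable Cases

### 4.1 The Optimal Auction

Suppose bidder $i$ has $\varphi_i(t_i)=\beta_i(t_i-r_i)^+$, where $\beta_i=1-\gamma_i>0$. For any reports in $\mathbf R^d_+$ let

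$$V(t)=\max_{a\in\mathcal F}\sum_i\big(\beta_i(t_i-r_i)-c\big)\cdot a_i.$$

Because $\mathcal F$ is downward closed, $V(t)$ is also the maximum of $\sum_i(\varphi_i(t_i)-c)\cdot a_i$. Select a maximizer $a(t)$ that depends only on the vectors $t_i\vee r_i$ and has $a_{ik}=0$ whenever $t_{ik}\le r_{ik}$. Charge bidder $i$

$$t_i\cdot a_i(t)-\frac{V(t)-V(r_i,t_{-i})}{\beta_i}.$$

This is the *weighted VCG auction with reserves*.

**Theorem 3** *Suppose each bidder's prior is regular, has a Pareto tail, and satisfies (3). Then, for every $\mathcal F$ and $c$, the weighted VCG auction with reserves is a dominant strategy auction and is optimal. Its expected profit is $E\,V(t)$.*

**Proof.** The vector $\beta_ia_i(t)$ is a subgradient of $V$ in $t_i$, and $V(t)\ge V(r_i,t_{-i})$. So (1) holds on all of $\mathbf R^d_+$ for each $t_{-i}$. Since each $\varphi_i$ is a bound, no Bayesian auction earns more than $E\,V(t)$.

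Fix a bidder and let $(A,P)$ be her schedule in this auction. Both $A$ and $U$ depend only on $t\vee r=\theta(Z)$, and $U(r)=0$. By (5) and (1),

$$(1-e^{-s})E[U]=E[U(\theta(Z))-U(\theta(Z^s))]\le E[(\theta(Z)-\theta(Z^s))\cdot A].$$

For $s\le1$, the quotient $(\theta_k(Z_k)-\theta_k(Z_k^s))/s$ is at most $e^{|\gamma|}\theta_k'(Z_k)$, which is integrable. As $s\downarrow0$ it tends to $h_k(t_k)1_{\{t_k>r_k\}}$. So $E[U]\le E[h\cdot A]$, that is, $E[P]\ge E[\varphi\cdot A]$. Summing over bidders shows that the auction earns at least $E\,V(t)$. ■

### 4.2 The Converse

Theorem 1 restricts the copula. The marginals are restricted once the bidder must choose between goods. Let $X_1=\{a\ge0:|a|\le1\}$.

**Lemma 2** *Let $F$ be regular and full dimensional, with a homogeneous tail. Suppose that, for a dense set of $c\in\mathbf R^d_+$, some schedule maximizes $(\varphi(t)-c)\cdot a$ over $X_1$ for almost every $t$. Then $F$ has a Pareto tail.*

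**Proof.** The support of $Z$ contains a cube $(0,\varepsilon)^d$. By (5), $\Pr(Z\in O+s\mathbf 1)=e^{-s}\Pr(Z\in O)$ for open $O\subseteq(0,\infty)^d$. So the support contains all translates of the cube by $s\mathbf 1$, $s\ge0$. Hence $T$ contains an open set $\Omega$ whose projection on each axis $k$ is $(r_k,\omega_k)$.

Fix $k\ne l$ and put $D(t)=\varphi_k(t_k)-\varphi_l(t_l)$. Take $t,t'\in\Omega$ with $D(t)>D(t')$. Choose $c$ in the dense set so that:

- $D(t')<c_k-c_l<D(t)$;
- $\min(c_k,c_l)$ is less than $\varphi_k$ and $\varphi_l$ at both points;
- every other $c_j$ exceeds $\varphi_j$ at both points.

Near $t$ the unique maximizer is good $k$, and near $t'$ it is good $l$. The schedule makes these choices at types arbitrarily close to $t$ and $t'$. So (2) gives $t_k-t_l\ge t_k'-t_l'$. The inequality is strict, since we may first lower $t_k$ slightly.

It follows that $D(t)=D(t')$ whenever $t,t'\in\Omega$ and $t_k-t_l=t_k'-t_l'$. Thus, for $t$ in a small box in $\Omega$ and small $\delta$,

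$$\varphi_k(t_k+\delta)-\varphi_k(t_k)=\varphi_l(t_l+\delta)-\varphi_l(t_l).$$

Here $t_k$ and $t_l$ vary independently, so both sides depend on $\delta$ alone. Being continuous, $\varphi_k$ and $\varphi_l$ are affine on the sides of the box, with the same slope. Each $\varphi_k$ is therefore locally affine, hence affine, on $(r_k,\omega_k)$. The common slope is positive and $\varphi_k(r_k)=0$, which gives (6). ■

We can now state the main result.

**Theorem 4** *Let $F$ be regular and full dimensional. Then $F$ is solvable if and only if it has a Pareto tail and satisfies (3). The prior $F^\circ$ is solvable if and only if $F$ has a Pareto tail.*

**Proof.** Sufficiency in the first statement is Theorem 3 with one bidder. For necessity, let $\psi$ be the bound that solves $F$. Let only good $k$ be available, at a cost $c_k>0$ that is not an atom of $\psi_k$. The solving schedule has $A_k=1_{\{\psi_k>c_k\}}$ almost surely.

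This schedule is optimal, so it earns at least $E(\varphi_k-c_k)^+$, the profit of the best posted price. By Lemma 1 it earns at most $E[(\varphi_k-c_k)A_k]$. Since $\varphi_k$ has no positive atoms, $A_k=1_{\{\varphi_k>c_k\}}$ almost surely. Taking a countable dense set of $c_k$ shows that $\psi_k=\varphi_k$ almost surely.

So $\varphi$ is a bound, and the tail is homogeneous by Theorem 1. Solvability for $X_1$ and Lemma 2 show that the tail is Pareto.

For the second statement, note that $F^\circ$ is regular and full dimensional, with the same tail as $F$. Apply the first statement and Theorem 1(b). ■

### 4.3 Comparison with Earlier Solved Cases

Wilson's prior, uniform on a quarter disc, is regular and full dimensional. Its two values cannot both be near one, so (4) fails. The radial paths solve his problem with quadratic cost, but no virtual valuation serves this prior in all environments. The capacitated bidders of Malakhov and Vohra (2004) lie outside Theorem 4, because forbidding exaggeration deletes edges from the network. We keep every edge.

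## 5 The Additive Case

Now there is one unit of each good, and the only constraint is $\sum_ia_i\le\mathbf 1$. A *global* bidder has a regular prior on $\mathbf R^d_+$. A *local* bidder has a regular value for one good and no value for the others. *Separate auctions* give each good to the bidder with the highest positive virtual valuation for it, at her threshold price. They earn $\sum_kE\max_i\varphi_{ik}$.

The idea is to treat some of the bidders as a convex cost. Divide the bidders into insiders and outsiders, so that each good is valued by some outsider. Let $c_k$ be the highest $\varphi_{ik}$ among the outsiders, $G_k$ its distribution function and $Q_k$ its quantile function. Then $Q_k$ is continuous on $[0,1)$, zero up to $G_k(0)$, and strictly increasing afterwards. For $y\in[0,1]^d$ put

$$C(y)=\sum_k\int_0^{y_k}Q_k(q)\,dq.$$

**Lemma 3** *Take a Bayesian auction among the insiders, with expected revenue $R$ and total allocation $y(t)$ at their profile $t$. There is a Bayesian auction among all bidders with expected revenue $R+E|c|-E\,C(y(t))$.*

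**Proof.** Given $t$, offer good $k$ to the outsiders in Myerson's auction with seller's value $Q_k(y_k(t))$. These auctions are truthful, and the one for good $k$ collects

$$E[c_k;c_k>Q_k(y_k)]=\int_{y_k}^1Q_k(q)\,dq.$$

The good remains unsold with some probability $\pi_k\ge y_k$. In that event give each insider her original share of it divided by $\pi_k$ (nothing if $y_k=0$). Leave the insiders' payments unchanged. Their schedules are then unchanged. ■

**Theorem 5** *If the prior of every global bidder satisfies (3), separate auctions are optimal. Conversely, suppose separate auctions are optimal, and take a global bidder who has, for each good $k$, a rival with $\omega_k$ at least as large as hers. Then her prior satisfies (3), and so has a homogeneous tail.*

*In particular, for $n\ge2$ bidders with a common regular prior, separate auctions are optimal if and only if (3) holds.*

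**Proof.** The first statement follows by adding the bounds, using Lemma 1 for local bidders.

For the converse, make the given bidder the only insider. Let $(A^*,P^*)$ be her schedule under separate auctions. Then $A^*_k=G_k(\varphi_k)1_{\{t_k>r_k\}}$. Almost surely $A_k^*<1$ and $Q_k(A^*_k)=\varphi_k$, so $\nabla C(A^*)=\varphi$. Also $E[P^*]=E[\varphi\cdot A^*]$, and total revenue is $E|c|+E[P^*-C(A^*)]$.

By Lemma 3, $(A^*,P^*)$ must maximize $E[P-C(A)]$ over all schedules. Mix it with any schedule $(A,P)$, giving the latter weight $\varepsilon$. The difference quotients of $C$ are at most $C(\mathbf 1)$, and they decrease to $\varphi\cdot(A-A^*)$ as $\varepsilon\downarrow0$. Hence

$$E[P-\varphi\cdot A]\le E[P^*-\varphi\cdot A^*]=0.$$

So $\varphi$ is a bound, and Theorem 1 applies. ■

Suppose two values exceed their monopoly prices together with positive probability. Then (4) requires that both lie in their top $q$-quantiles with probability of order $q$ as $q\to0$. This fails for independent values, for any copula with bounded density, and for any nondegenerate Gaussian copula. For all such regular priors, separate auctions are suboptimal with any $n\ge2$ i.i.d. bidders. For the priors of Theorem 2 they are always optimal.

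## 6 Dominant Strategies

One might object that solvability asks for a particular form of solution. Here we ask only that some optimal auction be a dominant strategy auction. In the presence of local bidders this leads to the same priors.

**Theorem 6** *Consider the additive case with $n\ge1$ global bidders and, for each good, one local bidder whose value is unbounded. All priors are regular. The following are equivalent:*

*(a) some dominant strategy auction is optimal;*

*(b) separate auctions are optimal;*

*(c) the prior of every global bidder satisfies (3).*

**Proof.** Theorem 5 shows that (b) and (c) are equivalent, and (b) implies (a). Assume (a). Make the global bidders the insiders. Let $w$ be the values of the local bidders, so that $c$ is a function of $w$ with support $\mathbf R^d_+$.

Let $\Pi(c)$ be the supremum of the profit from dominant strategy auctions among the global bidders, for a seller with costs $c$. Put $M_k(x)=E(\max_i\varphi_{ik}-x)^+$, where the maximum is over global bidders. The function $\Pi$ is convex and Lipschitz, and

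$$\sum_kM_k(c_k)\le\Pi(c)\le\sum_kE(\max_it_{ik}-c_k)^+.$$

We show that $\Pi$ is additively separable, and then that it equals the lower bound.

In the optimal dominant strategy auction, let $x(t,w)$ be the total allocation to the global bidders, and $R(w)$ their expected total payment given $w$. Put $y(t)=E_w\,x(t,w)$ and $\Psi_k(t)=Q_k(y_k(t))\le\infty$. The cheapest way to supply good $k$ with probability $y_k$ is to supply it when $c_k$ is lowest. So $E_w[c\cdot x]\ge C(y(t))$. Equality requires that, almost surely, $x_k=1$ when $c_k<\Psi_k(t)$ and $x_k=0$ when $c_k>\Psi_k(t)$.

By Lemma 1 the local bidders pay at most $E[c\cdot(\mathbf 1-x)]$. Hence the optimal revenue satisfies

$$\mathrm{OPT}-E|c|\ \le\ E[R-c\cdot x]\ \le\ \min\{E\,\Pi(c),\ E[R]-E\,C(y)\}.\tag{8}$$

Each term in the minimum is also at most $\mathrm{OPT}-E|c|$. For the second, average the given auction over $w$ and apply Lemma 3. For the first, choose an $\varepsilon$-optimal auction for each $c$, constant on the cells of a fine grid. Average these over $c$, and apply Lemma 3 and the inequality $E_w[c\cdot x]\ge C(y)$ to that average.

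So all the quantities in (8) are equal. It follows that, for a dense set of $c\in(0,\infty)^d$, some dominant strategy auction earns $\Pi(c)$ and almost surely has $x_k=1_{\{\Psi_k>c_k\}}$ for every $k$.

At such $c$, the vector with components $-\Pr(\Psi_k>c_k)$ is a subgradient of $\Pi$. It is also a subgradient of $-\sum_k\int_0^{c_k}\Pr(\Psi_k>v)\,dv$. Two convex functions that share a subgradient on a dense set have equal gradients almost everywhere, so they differ by a constant. Since $\Pi\to0$ as all costs grow, each $\Psi_k$ is integrable and

$$\Pi(c)=\sum_kE(\Psi_k-c_k)^+.$$

Fix $k$ and $v\ge0$. Within the dense set, let $c_k\to v$ and $c_l\to\infty$ for $l\ne k$. The probability that a good other than $k$ is sold tends to zero. Apply Lemma 1 to each global bidder at each profile of the others, and add. This gives $\Pi(c)\le M_k(c_k)+o(1)$, so $E(\Psi_k-v)^+\le M_k(v)$.

Thus $\Pi(c)=\sum_kM_k(c_k)$, and $\mathrm{OPT}=\sum_kE[c_k+M_k(c_k)]$. This is the revenue of separate auctions. ■

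Two fixed markets now suffice to test solvability.

**Theorem 7** *Let $F$ be regular and full dimensional. Let one bidder with prior $F$ face one local bidder for each good, whose value is one plus an exponential variable of mean one. Consider the market in which she may receive any set of goods, and the market in which she may receive at most one. Then $F$ is solvable if and only if both markets have an optimal auction in dominant strategies.*

**Proof.** The local priors satisfy the hypotheses of Theorem 3, so Theorems 4 and 3 give the "only if" part. Conversely, Theorem 6 applied to the first market shows that $\varphi$ is a bound. So the tail is homogeneous.

In the second market the $c_k$ are independent exponentials. For $\psi\in\mathbf R^d_+$ let $x(\psi-c)$ be the almost surely unique maximizer of $(\psi-c)\cdot a$ over $X_1$, and let $H(\psi)$ be the expected maximum. Then $\nabla H(\psi)=E\,x(\psi-c)$ and $H(\psi)\ge\max_k\psi_k-1$.

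If $y\ge0$ and $|y|<1$, the function $\psi\cdot y-H(\psi)$ therefore has a maximizer $\psi(y)$ in $\mathbf R^d_+$, which we select measurably. Since $\partial_kH=0$ when $\psi_k=0$, the first order conditions give $\nabla H(\psi(y))=y$. Redefine $C(y)$ as the least value of $E[c\cdot x]$ over rules $x(c)\in X_1$ with mean $y$. The rule $x(\psi(y)-c)$ is the only one, up to null sets, that attains it.

Under this rule each local bidder's chance of getting her good, if she receives it whenever it is left over, is nondecreasing in her value. With threshold prices, any schedule with $|A|<1$ can thus be run with total revenue $E|c|+E[P-C(A)]$. Scaling by $1-\varepsilon$ shows that $\mathrm{OPT}$ is at least this expression for every schedule with allocations in $X_1$. This replaces Lemma 3.

So all the quantities in (8) are again equal, where $\Pi(c)$ is now the best profit from our bidder with feasible set $X_1$. In particular her schedule earns $\Pi(c)\ge0$ for almost every $c$. Types with $|y(t)|=1$ are served at almost every $c$, however large, so they have probability zero. Her allocation is therefore $x(\Psi(t)-c)$ almost surely, with $\Psi(t)=\psi(y(t))$.

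Because $\varphi$ is a bound, for almost every $c$ we have

$$E(\varphi_k-c_k)^+\le\Pi(c)\le E[(\varphi-c)\cdot x(\Psi-c)].$$

For almost every $c_k$ we can let the other costs tend to infinity. This gives $E(\varphi_k-c_k)^+\le E[\varphi_k-c_k;\Psi_k>c_k]$. So the events $\Psi_k>c_k$ and $\varphi_k>c_k$ agree almost surely, and $\Psi=\varphi$. Lemma 2 and Theorem 4 complete the proof. ■

## 7 The Many Bidder Case

An exact Pareto tail is special. With many bidders, however, only the far tail matters, and far tails are often approximately Pareto.

There are $m$ objects, with $m$ fixed. The goods are the nonempty bundles, and $\mathcal F$ consists of the lotteries over assignments of disjoint bundles, at most one to each bidder. Let $\|t\|=\max_kt_k$. The prior is *regularly varying with index $\alpha$* if the law of $t/x$ given $\|t\|>x$ converges, as $x\to\infty$, to that of a vector $\xi$ with the following two properties. First, $\Pr(\|\xi\|>\lambda)=\lambda^{-\alpha}$ for $\lambda\ge1$. Second, $\xi/\|\xi\|$ is independent of $\|\xi\|$. This is the standard model of multivariate heavy tails (Resnick (2007)). We do not assume here that $F$ is regular or full dimensional.

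**Theorem 8** *Let $n$ bidders have a common prior that is regularly varying with index $\alpha>1$, and let $W_n$ be the expected maximum surplus. As $n\to\infty$, the optimal revenue and the revenue of VCG without reserves are both $(1-1/\alpha+o(1))W_n$.*

**Proof.** Fix $\varepsilon>0$ and $\lambda\in(1,2]$, and put $x=\varepsilon W_n$. Since $W_n\ge E\max_i\|t_i\|$, we have $x\to\infty$, and Markov's inequality gives $n\Pr(\|t\|>2W_n)\le\log2$. By regular variation, $N=n\Pr(\|t\|>x)$ is bounded in $n$.

By Karamata's theorem, $E[\|t\|/x\mid\|t\|>x]\to\alpha/(\alpha-1)=E\|\xi\|$. Convergence in law together with convergence of the mean norm implies that expectations of $1$-Lipschitz functions converge uniformly (Villani (2009), Theorem 6.9). So, uniformly over functions $g$ with a given Lipschitz constant,

$$\langle g\rangle:=nE[g(t);\|t\|>x]=N\,E\,g(x\xi)+o(W_n).\tag{9}$$

The limit satisfies

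$$E\,g(\lambda\xi)=\lambda^\alpha E[g(\xi);\|\xi\|>\lambda].\tag{10}$$

Take any Bayesian auction, and let $(A,P)$ be the average of the bidders' schedules. Extend $U$ to $\mathbf R^d_+$ as $\max\{0,\sup_{t'}(t\cdot A(t')-P(t'))\}$. This function is nonnegative and $1$-Lipschitz, and $A(t)$ is a subgradient at $t\in T$. The expected surplus is $W=nE[t\cdot A]\le W_n$. At most $m$ bidders win anything, so

$$nE[t\cdot A;\|t\|\le v]\le mv\quad\text{for all }v>0.\tag{11}$$

We use the radial edges. Since $U(\lambda t)-U(t)\ge(\lambda-1)\,t\cdot A(t)$, (9)-(11) give

$$(\lambda-1)(W-mx)\le\langle U(\lambda t)\rangle-\langle U\rangle\le(\lambda^\alpha-1)\langle U\rangle+o(W_n).$$

Revenue is $W-nE[U]$. With $\kappa=(\lambda-1)/(\lambda^\alpha-1)<1$, it is therefore at most $(1-\kappa+m\varepsilon+o(1))W_n$, uniformly over auctions. Let $n\to\infty$, then $\varepsilon\to0$, then $\lambda\to1$. Since $\kappa\to1/\alpha$, this is the upper bound.

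Now let $U$ be the expected utility in VCG. It is defined on $\mathbf R^d_+$, nondecreasing and $1$-Lipschitz, and $0\le U\le t\cdot A\le\|t\|$. From $U(t)-U(t/\lambda)\le(1-1/\lambda)\,t\cdot A(t)$ we get

$$\langle U\rangle-\langle U(t/\lambda)\rangle\le(1-1/\lambda)W_n.$$

Let $\tilde U(t)=U(t)\min\{1,(3-\|t\|/x)^+\}$. This function is $4$-Lipschitz, and $\langle\tilde U\rangle\le3mx$ by (11). By (10) and the monotonicity of $U$,

$$E\,U(x\xi/\lambda)=\lambda^{-\alpha}E\,U(x\xi)+E[U(x\xi/\lambda);\|\xi\|\le\lambda]\le\lambda^{-\alpha}E\,U(x\xi)+E\,\tilde U(x\xi).$$

Then (9) gives $\langle U(t/\lambda)\rangle\le\lambda^{-\alpha}\langle U\rangle+3mx+o(W_n)$. Using (11) for the types with $\|t\|\le x$,

$$nE[U]\le mx+\frac{(1-1/\lambda)W_n+3mx}{1-\lambda^{-\alpha}}+o(W_n).$$

Taking limits in the same order gives $\limsup nE[U]/W_n\le1/\alpha$. The revenue of VCG is $W_n-nE[U]$. ■

For one object, estimates of this kind are familiar (see Blumrosen and Holenstein (2008)). With several objects and one buyer, dependence between values can make lotteries better than every deterministic mechanism by an unbounded factor (Hart and Nisan (2019)). Theorem 8 shows that, under regular variation, enough competition removes any such advantage.

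## 8 Conclusion

Among regular, full dimensional priors, Myerson's theorem extends to all downward closed environments exactly when the tail is Pareto and inequality (3) holds. The two parts of the Pareto condition have different sources. The copula is forced by the option of selling goods together, and the marginals by the option of offering a choice between them.

Three questions remain. We have not treated marginals that need ironing, and these include all finite type spaces. For values below the monopoly prices we have the exact test (3) and two sufficient conditions, but no explicit list of the laws that pass. Finally, Theorem 6 uses local bidders, and we do not characterize the optimality of dominant strategies without them.
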